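# A Complexity Dichotomy for Hard and Soft Ultrametric Constraints and its Application to Phylogenetics

Claude

*Autonomous unpublished manuscript*

## Abstract

A dated phylogenetic tree can be written as an ultrametric matrix whose entries record when pairs of species diverged. Constraint programs for supertree construction search for such a matrix, and handle variants of the problem by adding side constraints or costs. We consider every fixed finite language of hard or soft constraints that depend only on the relative order of the entries, over trees of unrestricted degree. We prove that the resulting problem is always in P or NP-complete. If the language contains the hard triple constraint, then either the problem is NP-complete or every feasible instance has a solution that is best for all of its constraints at once. If it also contains the hard fan constraint, then either the problem is NP-complete or bounds propagation alone decides feasibility and delivers the shape of an optimal tree.

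## 1. Introduction

The Tree of Life is too large to be inferred from one data set, and so biologists assemble it from smaller trees on overlapping sets of species. The evidence for such a *supertree* comes in many forms. It may say that two species are closer to each other than to a third (a triple), that three lineages arose together (a fan), or that one divergence came before another. It may also be contradictory, and then one asks for the tree that fits it best.

Several forms of evidence have their own algorithms (Aho, Sagiv, Szymanski, & Ullman, 1981; Ng & Wormald, 1996; Bryant, Semple, & Steel, 2004). Constraint programming offers one model for all of them: a matrix of divergence dates, constrained to be ultrametric (Gent, Prosser, Smith, & Wei, 2003). Moore and Prosser (2008) showed that propagating bounds solves the basic problem in this model without search. Their main argument for the model was that new variants need only new side constraints. They noted that polynomial time survives when these are min-closed, and for conflicting data they offered a greedy heuristic and an exponential search. Which other constraints and objectives are tractable? Could a specialised algorithm succeed where propagation fails?

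We answer these questions for fixed finite languages of constraints and costs that depend only on how matrix entries compare, with no global bound on the degree of the tree. Every such language is in P or NP-complete (Theorem 1), and no particular constraint is assumed to belong to it. In the presence of hard triples, any real trade-off between soft constraints makes the problem NP-complete (Theorem 2). In the presence of hard triples and fans, propagation handles every language that is not NP-complete, including some that are not min-closed (Theorem 3).

We begin by defining the problem. We then review earlier classifications and determine what a language can enforce about the shape and dates of a tree. Next we show that a language able to enforce triples is NP-hard unless its solutions can be built from the root down, and we give two algorithms that build them. Finally we treat conflicting data, prove the three theorems and apply them to examples.

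## 2. Background

This section fixes our notation for trees, languages and reductions.

### 2.1 Dated Trees

**Definition 1.** *A* configuration *on a finite set of species is a symmetric matrix $M$ over $\mathbb Q\cup\{\infty\}$ with $M_{xx}=\infty$, in which the least of $M_{xy},M_{xz},M_{yz}$ always occurs at least twice. Two configurations have the same* type *if their entries compare in the same way.*

Equivalently, a configuration is a rooted tree whose interior nodes have at least two children and carry dates that increase away from the root. The entry $M_{xy}$ is the date of the most recent common ancestor (mrca) of $x$ and $y$. If $M_{xy}=\infty$ the species share a leaf, and we write $x=y$. We write $M_e$ for the entry of a pair $e$, and identify a configuration with its type unless numerical dates are mentioned.

The *triple* $(xy)z$ means $M_{xy}>M_{xz}$, and the *fan* $(xyz)$ means $M_{xy}=M_{xz}=M_{yz}<\infty$. Triples and fans determine the *shape*, which is the tree without its dates. A type is determined by its restrictions to at most four species. It is *tie-free* if distinct interior nodes have distinct dates. A *refinement* of a type keeps all its strict inequalities and infinite entries.

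A *cherry* is a node with exactly two children, both leaves. A *star* has one interior node, and a *caterpillar* is a binary tree whose interior nodes form a path from the root. An *outgroup* separates from the other species before every other divergence. A *late twin* of $y$ is a new leaf that separates from $y$ after every other divergence.

We use three standard facts. The entrywise minimum of two configurations is a configuration. A new leaf can branch from the lineage of any leaf at any date. Configurations that have the same type on their common species can be *amalgamated* into one: rescale the dates so that they agree, and put $M_{xy}=\max_p\min(M_{xp},M_{py})$ over the common species $p$. If there are none, join the trees at an early date.

### 2.2 The Supertree Problem with Side Constraints

**Definition 2.** *A* cost function *of arity $k$ maps the types on $k$ species to $\mathbb Q\cup\{\infty\}$. It is* hard *if its values lie in $\{0,\infty\}$, and is then identified with the relation on which it is zero. A* language *$\Gamma$ is a finite set of cost functions. An instance of $\mathrm{UM}(\Gamma)$ is a list of constraints $f(x_1,\dots,x_k)$ with $f\in\Gamma$, together with a rational threshold. The question is whether some configuration has total cost at most the threshold.*

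This problem is in NP. A *solution* is a configuration of finite cost, and an instance with a solution is *feasible*. The hard constraints are exactly the Boolean combinations of the *predates* relation $M_{ab}<M_{cd}$.

The version in which all species must occupy distinct leaves is a special case. Replace each $f$ by the functions obtained by identifying arguments, and make these infinite unless the remaining arguments are distinct. Species that share a leaf but no constraint can then be pulled apart at no cost.

### 2.3 Expressibility

Let $\mathrm{Feas}(f)$ be the relation on which $f$ is finite, and $\mathrm{Opt}(f)$ the relation on which it takes its least finite value. A function is *expressible* if it can be built from $\Gamma$ and equality by substituting or adding variables, taking sums, minimising over a variable, and applying Feas and Opt. A hard expressible function is a *definable* relation. The following lemma is standard (see Bodirsky, Bonnet, & Semanišinová, 2025).

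**Lemma 1.** *If $\Delta$ is a finite set of expressible functions, then $\mathrm{UM}(\Delta)$ reduces to $\mathrm{UM}(\Gamma)$ in polynomial time.*

*Proof.* Treat one operation at a time. Sums are written out, and equalities are removed by identifying species. A minimised variable becomes a fresh species at each occurrence, which is correct by amalgamation. Each function takes finitely many values. Hence $\mathrm{Opt}(f)$ can be replaced by linearly many copies of $f$, and $\mathrm{Feas}(f)$ by $f$ after all other constraints have been repeated linearly often, with the threshold adjusted accordingly. □

## 3. Ultrametric Constraint Languages

We first review what is known, and then determine which features of a tree a language can enforce.

### 3.1 Previous Work on Constraint Languages for Trees

Jansson, Lingas, Rajaby, and Sung (2018) classified combinations of required and forbidden triples and fans. Bodirsky and Mueller (2011) classified disjunctions of triples on binary trees. The closest result to ours is the dichotomy of Bodirsky, Jonsson, and Pham (2017) for all hard constraints on undated binary trees, which rests on their analysis of the reducts of that structure (2016). Their problems are the case of Definition 2 in which all relations ignore dates and contain only binary trees. Theorem 1 adds fans, dates and costs, and its proof uses neither of their theorems.

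Constraints that compare independent rational variables were classified by Bodirsky and Kára (2010), and their soft versions by Bodirsky et al. (2025). Matrix entries are not independent, and a language may be unable to equate two of them. Our hard languages are instead the first-order reducts of the homogeneous ultrametric space studied by Bartoš, Kubiś, Kwiatkowska, and Malicki (2026).

We borrow several methods. Sections 3.2 and 3.3 use finite versions of cores and canonical functions (see Bodirsky, 2021). Lemma 11 is an analogue of the shuffle closure of Bodirsky and Kára (2010). Reducing from a problem about one split is due to Bodirsky and Mueller (2011), and finding splits by linear algebra to Bodirsky et al. (2017).

### 3.2 Reachability

**Definition 3.** *A type $t$* reaches *a type $t'$ on the same species, written $t\to t'$, if every definable relation containing $t$ contains $t'$. The types are* equivalent*, written $t\sim t'$, if each reaches the other. A type is* terminal *if it is equivalent to every type that it reaches.*

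Reachability is transitive and invariant under renaming species. Every type reaches a terminal one. Since the optimal solutions of an instance form a definable relation, they reach only optimal solutions.

**Lemma 2.**

1. *The set of types reached by $t$ is definable.*
2. *(Restriction) If $T\to T'$, the same holds for their restrictions to any set of species.*
3. *(Extension) If $t\to t'$ and $T$ extends $t$, then $T$ reaches an extension of $t'$.*
4. *Restrictions of terminal types are terminal.*
5. *An expressible function takes the same value on equivalent terminal types.*

*Proof.* The set in (1) is a finite intersection of definable relations. For (2), add dummy variables. For (3), project the set reached by $T$ onto the species of $t$. The result is definable and contains $t$, so it contains $t'$. Part (4) follows by extending, returning to the terminal type, and restricting. For (5), let $K$ be the equivalence class, which is definable. Unless $f$ is infinite throughout $K$, the relation $\mathrm{Opt}(f+K)$ is a non-empty definable subset of $K$, and so equals $K$. □

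Two kinds of language lose the tree altogether. Call $\Gamma$ *trivial* if the type $x\ne y$ reaches $x=y$. By repeated extension every configuration then reaches the one with a single leaf, which is therefore optimal.

Otherwise $x\neq y$ is definable, and reachability never changes which species share a leaf. For the rest of Section 3 we may thus work with distinct leaves, and the statements carry over to shared leaves by extension.

Call $\Gamma$ *flat* if every type reaches the star on its leaves, or every type reaches every caterpillar on its leaves. These stars or caterpillars are terminal and closed under restriction. By Lemma 2(5), costs on them depend only on which species are equal. So $\mathrm{UM}(\Gamma)$ is a valued constraint problem over $\mathbb Q$ invariant under all permutations. Bodirsky et al. (2025) proved that every finite valued language invariant under the order-preserving permutations of $\mathbb Q$ is in P or NP-complete. This settles the flat languages.

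### 3.3 A Normal Form

An *ordered type* is a type with its leaves listed from left to right in some plane drawing. Its *gaps* are the entries $g_i=M_{x_ix_{i+1}}$. Every entry is the least gap between its two leaves, and every sequence of gaps occurs.

**Lemma 3.** *If $\Gamma$ is not trivial, there is a map $\varphi$ sending each ordered type $t$ to a terminal type, such that $t\to\varphi(t)$ and $\varphi$ commutes with restriction and with order-preserving renaming.*

*Proof.* Nguyen Van Thé (2009) proved the following. Given a finite set of dates, ordered configurations $A,B$ with these dates, and a number of colours, there is an ordered configuration $C$ such that every colouring of the copies of $A$ in $C$ is constant on those inside some copy of $B$. Here copies preserve both order and dates.

Apply this in turn to all $A$ with at most four leaves, starting from a large complete tree $B$. Then apply Ramsey's theorem to sets of at most three dates. For every ordered type $t$ this gives an ordered type $T$ such that, however its sets of at most four leaves are coloured, there is a copy of $t$ on which colour depends only on ordered type.

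Let $T\to T'$ with $T'$ terminal, and colour each set by its type in $T'$, numbering its leaves in the order of $T$. On the resulting copy of $t$, the type $T'$ is described by a rule on ordered types with at most four leaves. There are finitely many rules, and any finitely many ordered types embed in a single one. Hence one rule serves for all $t$. Lemma 2(2,4) finishes the proof. □

**Definition 4.** *A non-trivial language is* normal *if the following hold for a class $\mathcal K$ consisting of all types, of the tie-free types, or of the binary tie-free types.*

- *(N1) Every type in $\mathcal K$ is terminal.*
- *(N2) Every type reaches a refinement in $\mathcal K$. This has the same shape if $\mathcal K$ contains fans, and is the type itself if $\mathcal K$ contains all types.*

We say that $\mathcal K$ is *binary* in the third case. The refinement in (N2) does not change a restriction that already lies in $\mathcal K$. So if $t'\in\mathcal K$, the extension in Lemma 2(3) can be chosen in $\mathcal K$, and we always choose it so.

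**Lemma 4.** *Either $\Gamma$ is trivial, flat or normal, or there is a language $\Gamma^\circ=\{f^\circ:f\in\Gamma\}$ of one of these kinds over which every instance has the same optimum.*

*Proof.* Suppose that $\Gamma$ is not trivial, and take $\varphi$ from Lemma 3.

**Three leaves.** The map $\varphi$ never sends ordered leaves $x,y,z$ to $(xz)y$. Otherwise take four leaves with monotone or constant gaps, so that any three have this ordered type. The image would satisfy $M_{23}=M_{12}=M_{24}>M_{23}$. So the leaf order is also a plane order of $\varphi(t)$, whose gaps we mark with primes. The comparison ($<$, $=$ or $>$) of neighbouring gaps $g'_1,g'_2$ is a function $\sigma$ of the comparison of $g_1,g_2$.

Suppose that $\sigma(<)$ is not $<$. Take gaps $g_1<g_2,g_3$. Deleting the second leaf leaves gaps $g_1<g_3$, whose images are $\min(g'_1,g'_2)=g'_2$ and $g'_3$. Thus $g'_2,g'_3$ compare as $\sigma(<)$ however $g_2,g_3$ compare, and $\sigma$ is constant. The same follows symmetrically if $\sigma(>)$ is not $>$.

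If $\sigma$ is constant, every type reaches the star, or every type reaches the caterpillar in any of its plane orders. In a plane order of a caterpillar we can move the outermost leaf to the other end, or exchange the two innermost leaves. These moves generate all permutations, so $\Gamma$ is flat.

We may therefore assume that $\varphi$ preserves triples. It preserves shapes if $\sigma(=)$ is $=$, and otherwise produces only binary shapes.

**Four leaves.** An ordered type on at most four leaves is determined by its ordered shape unless it consists of two cherries. Then it has gaps $a,m,b$ with $m<a,b$, and the comparison of $a',b'$ is a function $\delta$ of that of $a,b$.

Suppose that $\delta(<)$ is not $<$. For arbitrary $a,b>m$, add a first leaf with gap $a_0$, where $m<a_0<a,b$. Then $a'>a'_0\ge b'$, so $\delta$ is constant. By symmetry, either $\delta$ is constant or it preserves both strict comparisons.

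**If $\delta$ preserves strict comparisons.** Any two finite entries can be compared through an added outgroup cherry. Hence $\varphi(t)$ refines $t$. If $\delta(=)$ is $=$, the same device shows that $\varphi$ is the identity, and we let $\mathcal K$ be all types. Otherwise $\varphi$ breaks all ties between distinct nodes. Let $\mathcal K$ be the tie-free types if $\sigma(=)$ is $=$, and the binary tie-free types if not. Then $\varphi$ fixes the types in $\mathcal K$, giving (N1). It strictly refines all others, so iterating it gives (N2).

**If $\delta$ is constant.** Now $\varphi(t)$ depends only on the ordered shape of $t$. Call a shape *retained* if it is binary or if $\sigma(=)$ is $=$. For a retained shape $\tau$, the images under $\varphi$ of all ordered types of shape $\tau$ are terminal, have shape $\tau$, and reach one another. Let $f^\circ$ take on shape $\tau$ the common value of $f$ on these images, and let it be infinite on shapes that are not retained.

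If $t$ is a solution over $\Gamma^\circ$, then $\varphi(t)$ has the same cost on each constraint over $\Gamma$. Conversely, if $t$ is optimal over $\Gamma$, then so is $\varphi(\varphi(t))$, which has the same cost over $\Gamma^\circ$. So the optima agree.

Every function expressible from $\Gamma^\circ$ ignores dates, because a re-dating of a restriction extends to the whole tree. Thus types of the same shape are equivalent for $\Gamma^\circ$. If $\Gamma^\circ$ is neither trivial nor flat, apply the three-leaf analysis to it. Either its map preserves shapes, and all types are terminal, or all binary types are terminal and every type reaches a binary resolution. A resolution can be dated so as to be a tie-free refinement. In both cases $\Gamma^\circ$ is normal. □

### 3.4 Analysis of Shapes

In this subsection $\Gamma$ is normal and not flat. Write $t^y$ for $t$ with a late twin $y'$ of $y$ added.

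**Lemma 5.** *If $t,t'\in\mathcal K$ and $t\sim t'$, then $t^y\sim t'^y$.*

*Proof.* Suppose not. Let $W$ be any type in $\mathcal K$, with any one leaf named $y$. Form $T'\in\mathcal K$ from $t'$ by replacing $y$ with $W$, dated after all nodes of $t'$. Extension gives $T\sim T'$ with $T$ extending $t$. A second extension gives $T''\sim T^y$ with $T''$ extending $T'$.

The restriction of $T''$ to $y'$ and the leaves of $t'$ is equivalent to $t^y$, so it is not $t'^y$. Hence $y'$ separates from $y$ in $T''$ no later than the last node of $t'$, and is an outgroup of $W$.

Now take the leaves of $W$ with $y'$ in place of $y$. On them $T^y$ has the type that $T$ has on the leaves of $W$, which is equivalent to $W$. On them $T''$ is $W$ with that leaf moved to the outgroup position. So any leaf of any type in $\mathcal K$ can be made the outgroup. Repeating this reaches every caterpillar, and $\Gamma$ is flat, a contradiction. □

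**Lemma 6.** *Either the triple is definable or $\mathrm{UM}(\Gamma)$ is NP-hard.*

*Proof.* Since $\Gamma$ is not flat, there is a least $k\ge3$ for which the types in $\mathcal K$ on $k$ leaves are not all equivalent. Let $L_{xy}$ consist of those in which $M_{xy}$ is the unique greatest finite entry. Each arises by adding a late twin to a type on $k-1$ leaves. By Lemma 5, the members of $L_{xy}$ are equivalent.

We claim that $L_{xy}\not\sim L_{xz}$ for distinct $x,y,z$. Otherwise, by renaming, all the sets $L$ are equivalent. Take any $t\in\mathcal K$ on $k$ leaves $Z\cup\{x\}$, and add a late twin $w$ of some $z\in Z$. The restriction to $Z\cup\{w\}$ lies in $L_{zw}$. It is thus equivalent to a caterpillar with outgroup $w$ and cherry $\{z,p\}$, where $p\in Z$. Extend this equivalence to $x$, and in the result put $d=M_{zp}$ and $m=\max_{v\in Z}M_{xv}$.

- If $m\neq d$, the restriction to $Z\cup\{x\}$ has a unique greatest finite entry.
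- If $m=d$, this maximum is attained at some $v\neq z$, since $M_{xz}=d$ implies $M_{xp}=d$. All finite entries on $(Z\setminus\{z\})\cup\{w\}$ are less than $d$. Adding $x$ to this set gives a type in $L_{xv}$.

Both restrictions are equivalent to $t$, the second after renaming $w$ as $z$. So all types in $\mathcal K$ on $k$ leaves are equivalent. This contradiction proves the claim.

Call two leaves *siblings* if they have the same parent. Exchanging siblings does not change a type. By the claim, *in a type equivalent to $L_{xy}$, neither $x$ nor $y$ has a sibling outside $\{x,y\}$.*

If $k=3$, it follows that $(xy)z$ on distinct leaves reaches only itself, and so is definable. The triple with $x=y$ allowed is then $\exists w\,[(xw)z\wedge(yw)z]$.

If $k\ge4$, take $t\in L_{xy}$ and two further leaves $z,w$. Without $w$, the type $t$ is equivalent to a caterpillar with cherry $\{x,z\}$. Extend this equivalence to $w$. Neither $z$ nor $w$ may be a sibling of $x$, so $w$ attaches inside the edge leading to $z$. Thus $L_{xy}\sim L_{zw}$. A fifth leaf $v$ would give $L_{xy}\sim L_{zw}\sim L_{xv}$, so $k=4$.

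Let $Q$ be the definable class containing $L_{xy}$ and $L_{zw}$. It contains every binary tie-free type displaying the quartet $xy|zw$, that is, with disjoint paths from $x$ to $y$ and from $z$ to $w$. By the sibling condition, every member of $Q$ has $\{x,y\}$ or $\{z,w\}$ as a cherry, and so displays this quartet. Any tree can be resolved, rooted and dated without ties. A set of $Q$-constraints is therefore satisfiable exactly when some tree displays the corresponding quartets. Deciding this is NP-hard (Steel, 1992). □

### 3.5 Analysis of Dates

From here to the end of Section 6.1, $\Gamma$ is normal and defines the triple. If $\mathcal K$ contains fans, then the fan is terminal and no triple reaches it, so it too is definable. Thus a type in $\mathcal K$ reaches only types of the same shape.

Let $\beta_<(e,e')$ and $\beta_=(e,e')$ be the types consisting of two cherries $e,e'$, with $M_e<M_{e'}$ and $M_e=M_{e'}$ respectively. There are three cases.

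- **Case U (undated).** The type $\beta_<$ is not definable.
- **Case S (strict dates).** It is definable, and $\mathcal K$ contains only tie-free types.
- **Case E (equal dates).** It is definable, and $\mathcal K$ contains all types. Then $\beta_=$ is definable too, because it is terminal and no other type of its shape reaches it.

**Lemma 7.** *In case U, each type in $\mathcal K$ is equivalent to every tie-free type of the same shape.*

*Proof.* The type $\beta_<(e,e')$ is equivalent to $\beta_<(e',e)$ or to $\beta_=(e,e')$. By symmetry the second alternative implies the first.

We first show that two cherries $\{a,b\},\{c,d\}$ with consecutive dates in a tie-free type of $\mathcal K$ can exchange dates. Let $Z$ be the leaves other than $b,d$. Add to $Z$ leaves $b_i$ branching from $a$ and $d_i$ branching from $c$. Place them in the interval spanned by the two cherries, in the date order
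$$b_0<d_1<b_1<d_2<\dots<b_N<d_{N+1},\qquad N>2|Z|.$$
Extend the equivalence that reverses the cherries $\{a,b_0\}$ and $\{c,d_{N+1}\}$. The shape is unchanged, so now every $d_j$ branches before every $b_i$. For some $i$, the closed interval between the new dates of $d_i$ and $d_{i+1}$ contains no date of the tree on $Z$. The tuples $(Z,b_i,d_i)$ and $(Z,b_i,d_{i+1})$ therefore now have the same type. Originally they had the two types in question, which are thus equivalent.

Now let $t\in\mathcal K$, and let $v_1,v_2,\dots$ be the desired order of its interior nodes. Suppose that $v_1,\dots,v_i$ already come strictly first and in order, as is true for $i=1$. Removing them leaves a forest. Choose a leaf in each component. In the component with root $v_{i+1}$, add two leaves branching from the chosen lineage: one at a node $v^-$ just after $v_i$, and one at a node $v^+$ after $v_{i+1}$. In each other component, add a leaf branching from the chosen lineage after $v^-$ but before every node of that component. Use distinct new dates.

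The chosen and added leaves form a tie-free type whose nodes are $v_1,\dots,v_i,v^-$ followed by cherries. By exchanges we can make $v^+$ the first of these cherries. Extend this equivalence to all the leaves. In the result
$$v_1<\dots<v_i<v^-<v_{i+1}<v^+,$$
and $v^+$ precedes all nodes of the other components. Discarding the added leaves completes the induction step. □

We shall need a few derived relations. Write $\succ$ for $>$ in case S and for $\ge$ in case E.

**Lemma 8.** *The following are definable.*

1. *In all cases, $x\ne w_1\wedge M_{xy}>\min_{i\le k}M_{xw_i}$, by a formula of size $O(k)$.*
2. *In cases S and E, $M_{xy}>M_e$. In case E, also $M_e<\infty\wedge M_{xy}\ge M_e$.*
3. *In cases S and E, $\theta<\infty\wedge\theta\succ\min(M_{e_1},M_{e_2},M_{e_3})$, where $\theta$ is an entry.*

*Proof.* (1) For $k=2$ use
$$\exists w,p\;[(ww_1)x\wedge(pw)w_2\wedge(xy)p].$$
Put $\mu=\min(M_{xw_1},M_{xw_2})$. The formula gives $M_{xw}=M_{xw_1}\ge\mu$ and $M_{pw}>M_{ww_2}\ge\mu$, whence $M_{xy}>M_{xp}\ge\mu$. Conversely, let $w$ be a late twin of $w_1$. If $M_{xy}>M_{xw_1}$, take $p=w$. Otherwise let $p$ branch from $x$ strictly between $M_{xw_2}$ and $M_{xy}$. For larger $k$, require some $z\neq x$ with $M_{xz}>\min_{i<k}M_{xw_i}$ and $M_{xy}>\min(M_{xz},M_{xw_k})$.

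(2) Two finite entries can be compared by applying $\beta_<$ twice, through an outgroup cherry. In case E they can be equated in the same way. To allow $x=y$, require some $z$ for which $M_{xz}$ and $M_{yz}$ are finite and greater than $M_e$, or respectively equal to $M_e$.

(3) Write $e_i=a_ib_i$. Require species $a'_i$ and $p_0,\dots,p_3$ with
$$M_{a_ia'_i}>\theta,\qquad M_{p_{i-1}p_i}\succ M_{a'_ib_i},\qquad\theta\succ M_{p_0p_3}.$$
Some $M_{p_{i-1}p_i}$ is at most $M_{p_0p_3}$, and for this $i$ we get $\theta\succ M_{a'_ib_i}=M_{a_ib_i}$. Conversely, let $a'_i$ be a late twin of $a_i$. Give $p_0,\dots,p_3$ gaps equal to the entries $M_{a'_ib_i}$ in case E, and slightly greater in case S. □

## 4. Sources of Hardness

From here to the end of Section 6.1 we also assume that $\mathrm{UM}(\Gamma)$ is not NP-hard. We derive three closure properties from this assumption.

### 4.1 Switches

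A *switch* is a condition $\alpha(\bar p,\bar y)$ such that $\alpha(\bar p,\bar y_1)\vee\alpha(\bar p,\bar y_2)\vee\alpha(\bar p,\bar y_3)$ is definable. We call $\bar p$ its *parameters*, and say that it is *on* when it holds. By repeating arguments, the switch itself and its twofold disjunction are definable too.

**Lemma 9.** *Neither of the following can occur.*

1. *In a definable relation, two switches with parameters $\bar p$ are never both on, but each is on in some member, and these two members have the same type on $\bar p$.*
2. *The minimum of an expressible function rises to a greater finite value when a switch is required to be on, and the two minima are attained with the same type on its parameters.*

*Proof.* (1) Reduce from monotone 3-SAT, in which each clause is wholly positive or wholly negative (Garey & Johnson, 1979). Take one copy of the relation for each Boolean variable, sharing only $\bar p$. Represent positive clauses by disjunctions of the first switch, and negative clauses by disjunctions of the second. Given a solution, set a variable true when its first switch is on. Given a satisfying assignment, amalgamate the appropriate members over $\bar p$.

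(2) Reduce from vertex cover, with one copy of the function for each of the $n$ vertices and one disjunction for each edge. Let the two minima be $m_0<m_1$. By amalgamation the optimum is $nm_0+(m_1-m_0)\kappa$, where $\kappa$ is the size of a smallest cover. □

### 4.2 Merging Two Solutions

In cases S and E, let $r,s$ be configurations on the same species with numerical dates, and put $t=\min(r,s)$. In case S we assume that $r$ and $s$ have no finite date in common, and that both are binary if $\mathcal K$ is.

Around each finite date $d$ of $t$ choose a window $[d^-,d^+]$ containing no other date of $r$ or $s$. The windows are disjoint, with $d^-<d<d^+$ in case S and $d^-=d=d^+$ in case E. Introduce parameters constrained to form a caterpillar, whose successive dates $\theta(d^\pm)$ stand for the window ends. The parameters thus have only one possible type. Impose the following *guards*.

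- If $t_e=\infty$, then $M_e=\infty$.
- If $t_e=d$ is finite, then $M_e\succ\theta(d^-)$.
- In case S, for each fan $(abc)$ of $t$, at date $d$ say, there is a fan $(a'b'c')$ with $M_{aa'},M_{bb'},M_{cc'}>\theta(d^+)$.

For each pair $e$ with $t_e=d$ finite, the condition $\theta(d^+)\succ M_e$ is a switch, by Lemma 8(3).

In case S, a fan of $t$ is a fan at the same date in one of $r,s$, and in the other its three entries exceed $d^+$. So the third guard arises only when fans are definable, and it can be met by $a,b,c$ themselves or by a late fan near $a$. Consequently the guards are definable, and both $r$ and $s$ satisfy them when the parameters are dated at the window ends. Each switch is on in $r$ or in $s$. If all are on, every entry lies in its window and every fan of $t$ is kept.

**Lemma 10.** *Let a definable relation contain $r$ and $s$ as above. In case E it contains $t$. In case S it contains a tie-free refinement of $t$ with the same shape.*

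*Proof.* Add the guards to the relation. If the switches cannot all be on, take a minimal set that cannot be on together. It has at least two members. Requiring all but two of them to be on contradicts Lemma 9(1). So all switches can be on. In case E this gives $t$. In case S it gives a refinement of the same shape, to which we apply (N2). □

### 4.3 Building from the Root

We now consider cases S and U. A configuration *splits* a set $B$ as $\pi$ if $\pi$ is the partition of $B$ among the children of its mrca.

**Definition 5.** *A* prefix *$h$ is a sequence $(B_1,\pi_1),\dots,(B_m,\pi_m)$. Starting with all species in one block, step $i$ replaces a block $B_i$ by the parts of $\pi_i$. There are at least two parts, and exactly two if $\mathcal K$ is binary. A configuration* follows *$h$ if it splits each $B_i$ as $\pi_i$ and, in case S, these $m$ nodes come strictly first and in this order. The prefix is* valid *for a relation $R$ if some member of $R$ follows it.*

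Following a prefix is definable from triples, fans where needed, and Lemma 8(2). By the *blocks of $h$* we mean those left after its last step.

For case U we need a switch that uses no dates. By Lemma 8(1) with $w_1=o$, the condition $c\ne o\wedge(co)y$ is a switch with parameters $c,o$. We tie it to a split $(A,\pi)$ with parts $A_1,\dots,A_k$ by the following *link*: $c\neq o$, and there is a star on distinct leaves $y_1=c$, $y_2=y$, $y_3,\dots,y_k$ such that
$$M_{xy_j}>\min(M_{cy},M_{co})\quad\text{for all }j\text{ and all }x\in A_j.$$
The minimum equals $\min(M_{y_jc},M_{y_jy},M_{y_jo})$, so the link is definable by Lemma 8(1). If the switch is on, the link forces $A$ to split as $\pi$. When $c$ equals a member of $A_1$ and $o\ne c$, the link can be satisfied in two situations.

- (L1) The set $A$ splits as $\pi$, and $M_{co}$ is later than its mrca. Take $y_j\in A_j$. The switch is on.
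- (L2) The entry $M_{co}$ is earlier than all entries within $A$. Take a star at $c$ just after $M_{co}$.

**Lemma 11.** *In case S or U, let $h$ be valid for a definable relation $R$, and let $B$ be a block of $h$. Let $s\in R$ split $B$ as $\rho$, where $s$ is binary if $\mathcal K$ is. In case S, suppose also that no block of $h$ has a strictly earlier mrca in $s$ than $B$ has. Then $h$ followed by $(B,\rho)$ is valid for $R$.*

Note that $s$ need not follow $h$. This is what removes the need for backtracking.

*Proof.* By (N2), choose $r\in R\cap\mathcal K$ following $h$.

**Case S.** Date the nodes of $h$ in $r$ first, then all nodes of $s$, and then the remaining nodes of $r$. Then $\min(r,s)$ follows $h$ and splits $B$ as $\rho$ at its next date $d$. Other blocks may also split at $d$, and we must break this tie in favour of $B$.

Let $b\ge 2$ bound the degrees of $r$ and $s$, with $b=2$ if $\mathcal K$ is binary. Let $X$ be the set of vectors over $\mathbb Z/b\mathbb Z$ indexed by the finite dates of $r$. Take the entry of two vectors to be the first date at which they differ. Define $Y$ likewise from $s$. Map the species into $X\times Y$ so that the first coordinates realise $r$ and the second realise $s$.

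The two projections define configurations $\hat r,\hat s$ on $X\times Y$. Let $Q$ be the conjunction of all $R$-constraints on $X\times Y$ that hold in both. By Lemma 10, $Q$ contains a tie-free refinement $u$ of $\min(\hat r,\hat s)$ with the same shape. Among the nodes originally at date $d$, one comes first in $u$. Translations of $X\times Y$ preserve $Q$ and act transitively on these nodes, so we may assume that the first is the mrca of $B$. On the original species, $u$ is then the required member of $R$.

**Case U.** Let $R_i$ consist of the members of $R$ that follow the first $i$ steps of $h$. Suppose that the lemma fails. Then for some $i$ a member $s'$ of $R_{i-1}$ splits $B$ as $\rho$, while no member of $R_i$ does. Let $(A,\pi)$ be step $i$. Add to $R_{i-1}$ a link for $(A,\pi)$ with parameters $c,o$, and a link for $(B,\rho)$ with parameters $c',o'$. The two switches are never both on. We turn on the first in $r$ and the second in $s'$, with the same type on the parameters, contradicting Lemma 9(1).

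If $B\subseteq A$, number the parts so that $B\subseteq A_1$, and let $c=c'$ be a member of the first part of $\rho$. In $r$, put $M_{co}<M_{co'}$ just after the mrca of $A$. In $s'$, put $M_{co}$ before the mrca of $A$ and $M_{co'}$ after that of $B$. In each, (L1) applies to one link and (L2) to the other, and the parameters form the triple $(co')o$.

Otherwise $A$ and $B$ lie in different blocks after $i-1$ steps. Choose $c,c'$ in the first parts of $\pi,\rho$. In both $r$ and $s'$, the entry $M_{cc'}$ is earlier than all entries within $A$ or within $B$. We can therefore arrange (L1) for the desired link and (L2) for the other, with $M_{co},M_{c'o'}>M_{cc'}$. The parameters form two cherries in both members. By (N2) and Lemma 7 we can give these cherries the same order in both. The switches are triples, so they stay on. □

### 4.4 Splitting One Block

Let $h$ be valid for a definable $R$, and let $B$ be a block of $h$. Let $\Sigma(R,h,B)$ consist of the one-part partition of $B$ and all $\pi$ for which $h$ followed by $(B,\pi)$ is valid. We also regard it as the set of labellings of $B$ that induce these partitions. Labels come from $\{0,1\}$ if $\mathcal K$ is binary, and from $\mathbb N$ otherwise.

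**Lemma 12.** *In cases S and U, $\Sigma(R,h,B)$ is a linear space over $\mathbb F_2$ if $\mathcal K$ is binary. Otherwise its partitions are closed under taking the coarsest common refinement.*

*Proof.* Suppose not, and write $\Sigma$ for the relation. We first obtain an NP-hard labelling problem.

In the binary case, $\Sigma$ contains zero and is closed under complement. If it were closed under conjunction, disjunction or majority, it would be a Boolean algebra and hence linear. So it is not Horn, dual Horn, bijunctive or affine. For such a relation it is NP-hard to decide whether a set of constraints has a non-constant solution (Creignou & Hébrard, 1997).

In the other case, no constant operation preserves $\neq$, and no injective binary operation preserves $\Sigma$. A language over $\mathbb N$ that is invariant under all permutations and preserved by no operation of either kind is NP-hard (Bodirsky & Kára, 2008). This applies to $\{\Sigma,\neq\}$.

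We reduce the labelling problem to $\mathrm{UM}(\Gamma)$. Its variables become a set $V$ of distinct species. In the non-binary case, add two species $p,q$ to $V$. Require $(pqv)$ for each variable $v$, and $(vv'p)$ for each disequality $v\ne v'$. Let $\mu$ denote the date of the mrca of $V$, which is $\min_{w\in V\setminus\{v\}}M_{vw}$ for any $v\in V$.

For each constraint $\Sigma(v_1,\dots,v_k)$, take a fresh copy of $R$ that follows $h$, with $B=\{x_1,\dots,x_k\}$. Require $M_{x_iv_i}>\mu$ for all $i$. In case S, also require $M_e>\mu$ for every pair $e$ inside another block, by asking for $z$ with $M_e>M_{v_1z}>\mu$. Lemma 8 gives formulas of polynomial size for all of this.

Given a solution, refine it into $\mathcal K$. Label each variable by the child of the mrca of $V$ that it lies below. The labelling is non-constant in the binary case, and satisfies the disequalities otherwise. If it is non-constant on a constraint, the corresponding copy follows $h$ and then splits $B$ according to the labels. So every constraint holds.

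Conversely, take a satisfying labelling, and give $p,q$ two unused labels if they are present. Represent leaves by finitely supported functions $\mathbb Q\to\mathbb N$, the entry of two functions being the first point at which they differ. Send $V$ to distinct functions that vanish below $0$ and take their labels at $0$. Then $\mu=0$.

For a constraint whose labels induce a proper partition $\pi$, choose a member of $R$ following $h$ and then $(B,\pi)$, and date the mrca of $B$ at $0$. For constant labels, choose a member following $h$ and make all its dates positive. Either can be represented so that $x_i$ agrees with $v_i$ up to and including $0$. All the requirements then hold. □

## 5. Supertree Construction

Call a solution *finest* if it lies in $\mathcal K$ and two species share a leaf in it only when they do so in every solution. We show how to compute one. In this section each constraint $f$ is replaced by $\mathrm{Feas}(f)$, viewed as a relation on the distinct species in its scope. A prefix is restricted to a scope by intersecting with it and dropping the steps that become trivial.

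Both algorithms use the following observation in cases S and U.

> (∗) Let $t\in\mathcal K$ be tie-free, and let a definable relation $R$ enforce the equalities of $t$. If the prefix listing all nodes of $t$ in date order is valid for $R$, then $t\in R$.

In case S a member following this prefix has the type of $t$. In case U it has the shape of $t$, and reaches $t$ by (N2) and Lemma 7.

### 5.1 A Solution by Propagation

We use the model of Moore and Prosser (2008), with an extra top value for shared leaves. Each off-diagonal entry for $n$ species has domain $\{1,\dots,n-1,\infty\}$, which suffices to represent every type. Post the ultrametric condition on every three species, and each input constraint on the entries of its scope. *Propagation* repeatedly removes a bound if some constraint has no *support* for it, that is, no satisfying assignment within the current bounds that uses it. Since arities are fixed, this takes polynomial time. It removes no solution.

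**Lemma 13.** *Suppose that $\mathcal K$ contains fans. If propagation empties no domain, then the lower bounds form a configuration $L$. In case E, $L$ is a finest solution. In cases S and U, so is every tie-free refinement of $L$ with the same shape.*

*Proof.* On each scope, $L$ is the entrywise minimum of the supports of its entries. In particular $L$ is ultrametric. Every solution within the domains is at least $L$, so the infinite entries of $L$ are forced. In case E, Lemma 10 finishes the proof.

Otherwise let $t$ be the refinement. Fix a constraint, and add to it the equalities of $L$ on its scope. The resulting relation $R$ still contains the supports. We show by induction that each prefix $h$ of $t$ on this scope is valid for $R$.

Let the next node split the block $B$, and have date $d$ in $L$. Entries within blocks of $h$ are at least $d$ in $L$, and hence in every support. By Lemma 11, every support that splits $B$ at date $d$ does so by a partition in $\Sigma(R,h,B)$. The split of $B$ in $L$ is the coarsest common refinement of these partitions, so it is valid by Lemma 12. Finally apply (∗). □

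### 5.2 A Solution by Linear Algebra

When $\mathcal K$ is binary we use the algorithm of Figure 1. For a fixed language only finitely many relations $\Sigma(R,h,B)$ arise on scopes, so their equations can be tabulated in advance.

```
AffineBuild(I)
1  if some constraint of I is empty then fail
2  h ← the empty prefix
3  while some block B of h has a non-constant 0/1 labelling that
         lies in Σ(R,h,B) on the scope of every constraint R meeting B
4      append the corresponding split of B to h
5  if all blocks of h are singletons then return the tree given by h
6  identify the species within each block of h, and go to line 1
```

Figure 1: Building a finest solution when $\mathcal K$ is binary.

**Lemma 14.** *If $\mathcal K$ is binary, AffineBuild returns a finest solution or correctly fails, in polynomial time.*

*Proof.* The prefix stays valid for every constraint, so line 5 returns a solution by (∗).

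Suppose that some solution $s$ separates two species in a block of $h$. By (N2) we may take $s$ to be binary. Choose a block $B$ whose mrca in $s$ is earliest. On each scope the split of $B$ is trivial, or is valid by Lemma 11. So the test in line 3 succeeds. Consequently the identifications in line 6 hold in every solution.

By Lemma 12, line 3 is a matter of Gaussian elimination. Each pass makes fewer than $n$ splits, and each restart reduces the number of species. □

## 6. The Limits of Versatility

It remains to deal with costs and to assemble the classification.

### 6.1 Coping with Conflict

**Lemma 15.** *Let $f$ be expressible and finite on $r,s\in\mathcal K$. If species that share a leaf in $r$ also do so in $s$, then $f(r)\le f(s)$.*

*Proof.* Suppose that $f(s)<f(r)$.

In cases S and E, date all nodes of $s$ after those of $r$, so that $\min(r,s)=r$. Add the guards of Section 4.2 to $f$. The minimum is at most $f(s)$. With all switches on, the type is $r$ and the minimum is $f(r)$. Require the switches one at a time. The first that raises the minimum contradicts Lemma 9(2).

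In case U, add the equalities of $r$ to $f$. Then require the splits of $r$ one at a time, from the root down. The minimum starts at no more than $f(s)$. It ends at $f(r)$, by (N2), Lemma 7 and Lemma 2(5). Take the first split that raises the minimum, keep the earlier ones, and add a link for this split. By (L2) the link alone costs nothing. By (L1), turning on its switch has exactly the effect of requiring the split. The parameters $c\neq o$ have only one type, so this again contradicts Lemma 9(2). □

**Corollary 1.** *A finest solution minimises each constraint of its instance over all solutions.*

*Proof.* Add to the given constraint the feasibility relations of all the others. By (N2), this expressible function attains its minimum at some $s\in\mathcal K$. Apply Lemma 15, with $r$ the finest solution. □

### 6.2 The Dichotomy

We now drop all standing assumptions on the finite language $\Gamma$.

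**Theorem 1.** *For every language $\Gamma$, the problem $\mathrm{UM}(\Gamma)$ is in P or is NP-complete.*

*Proof.* By Lemma 4 we may assume that $\Gamma$ is trivial, flat or normal. The first two kinds were settled in Section 3.2. Suppose that $\Gamma$ is normal and not flat, and that $\mathrm{UM}(\Gamma)$ is not NP-hard. By Lemma 6 the triple is definable. Lemma 13 or 14 then decides feasibility and finds a finest solution in polynomial time. By Corollary 1 this solution is optimal. □

**Theorem 2.** *Let $\Gamma$ contain the hard triple. Either $\mathrm{UM}(\Gamma)$ is NP-complete, or every feasible instance has a solution that minimises each of its constraints over all solutions.*

*Proof.* The language is neither trivial nor flat. Suppose that it is not NP-hard. If it is normal, apply Lemma 13 or 14 and Corollary 1.

Otherwise add the relations $\mathrm{Feas}(f)$ to $\Gamma$, which does not change what is expressible, and pass to $\Gamma^\circ$ as in Lemma 4. This language also contains the triple, so it is normal. Minimising one constraint over all solutions is now itself an instance, with the same optimum over both languages. If $t$ is a finest solution over $\Gamma^\circ$, then $\varphi(t)$ has the same cost on each constraint over $\Gamma$, and so attains all these minima. □

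**Theorem 3.** *Let $\Gamma$ contain the hard triple and the hard fan. Either $\mathrm{UM}(\Gamma)$ is NP-complete, or propagation fails exactly on the infeasible instances, and on all others the lower bounds have the shape of an optimal solution.*

*Proof.* Suppose that the problem is not NP-hard. If $\Gamma$ is normal, then $\mathcal K$ contains fans by (N2), and Lemma 13 and Corollary 1 apply.

Otherwise pass to $\Gamma^\circ$. Here $\varphi$ preserves shapes, $\Gamma^\circ$ contains the triple and the fan, and $\mathrm{Feas}(f)\subseteq\mathrm{Feas}(f^\circ)$. So the supports found by propagation over $\Gamma$ are supports over $\Gamma^\circ$, and solutions over the two languages have the same shapes. The proof of Lemma 13 gives a finest solution $t$ over $\Gamma^\circ$ with the shape of the lower bounds. Then $\varphi(t)$ has that shape and is optimal over $\Gamma$. □

### 6.3 Examples

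**Divergence dates.** Add to triples, fans and predates the constraint that two pairs form disjoint cherries with different dates. It is not min-closed, because the minimum of its two types can be tied. It is nevertheless tractable: require only the two cherries, propagate, and break all ties. If the hard constraint $M_{ab}=M_{cd}$ is also allowed, we are in case E, and Lemma 10 shows that the problem is NP-complete.

**Polytomies.** The constraint that four distinct species split two against two at their mrca is tractable together with triples (Bodirsky et al., 2017). It allows the partitions $ab|cd$ and $ac|bd$ but not their common refinement. By Lemma 12, adding fans makes the problem NP-complete.

**Scoring trees.** Take any cost function that ignores dates and gives different finite values to two binary trees on distinct leaves. Together with hard triples it gives an NP-complete problem, by Lemma 15. So no such change of scoring function makes exact optimisation polynomial, unless P = NP.

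## 7. Conclusion

Every fixed finite language of hard and soft constraints that compare entries of an ultrametric matrix is in P or NP-complete. With hard triples and fans, which form the base model of Moore and Prosser, their propagation method finds the shape of an optimal tree for every such language that is not NP-complete. Without fans, our proof uses one further algorithm, based on linear equations. With hard triples, a language that is not NP-complete never trades one piece of evidence against another. The classification does not cover arithmetic on dates, constraints of unbounded arity, or a global bound on the degree of the tree.

## References

Aho, A., Sagiv, Y., Szymanski, T., & Ullman, J. (1981). Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. *SIAM Journal on Computing*, *10*(3), 405–421.

Bartoš, A., Kubiś, W., Kwiatkowska, A., & Malicki, M. (2026). Universal homogeneous two-sorted ultrametric spaces. arXiv:2605.13608.

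Bodirsky, M. (2021). *Complexity of Infinite-Domain Constraint Satisfaction*. Cambridge University Press.

Bodirsky, M., Bonnet, É., & Semanišinová, Ž. (2025). Temporal valued constraint satisfaction problems. In *Proceedings of MFCS 2025*.

Bodirsky, M., Jonsson, P., & Pham, T. V. (2016). The reducts of the homogeneous binary branching C-relation. *Journal of Symbolic Logic*, *81*(4), 1255–1297.

Bodirsky, M., Jonsson, P., & Pham, T. V. (2017). The complexity of phylogeny constraint satisfaction problems. *ACM Transactions on Computational Logic*, *18*(3).

Bodirsky, M., & Kára, J. (2008). The complexity of equality constraint languages. *Theory of Computing Systems*, *43*(2), 136–158.

Bodirsky, M., & Kára, J. (2010). The complexity of temporal constraint satisfaction problems. *Journal of the ACM*, *57*(2).

Bodirsky, M., & Mueller, J. K. (2011). The complexity of rooted phylogeny problems. *Logical Methods in Computer Science*, *7*(4).

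Bryant, D., Semple, C., & Steel, M. (2004). Supertree methods for ancestral divergence dates and other applications. In Bininda-Emonds, O. (Ed.), *Phylogenetic Supertrees*. Kluwer.

Creignou, N., & Hébrard, J.-J. (1997). On generating all solutions of generalized satisfiability problems. *RAIRO Theoretical Informatics and Applications*, *31*(6), 499–511.

Garey, M. R., & Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Gent, I., Prosser, P., Smith, B., & Wei, W. (2003). Supertree construction with constraint programming. In *Principles and Practice of Constraint Programming*, pp. 837–841. Springer.

Jansson, J., Lingas, A., Rajaby, R., & Sung, W.-K. (2018). Determining the consistency of resolved triplets and fan triplets. *Journal of Computational Biology*, *25*(7), 740–754.

Moore, N. C. A., & Prosser, P. (2008). The ultrametric constraint and its application to phylogenetics. *Journal of Artificial Intelligence Research*, *32*, 901–938. arXiv:1401.3438.

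Ng, M. P., & Wormald, N. C. (1996). Reconstruction of rooted trees from subtrees. *Discrete Applied Mathematics*, *69*, 19–31.

Nguyen Van Thé, L. (2009). Ramsey degrees of finite ultrametric spaces, ultrametric Urysohn spaces and dynamics of their isometry groups. *European Journal of Combinatorics*, *30*(4), 934–945.

Steel, M. (1992). The complexity of reconstructing trees from qualitative characters and subtrees. *Journal of Classification*, *9*, 91–116.
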